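# The Sample Complexity of Topology Attacks on Message Passing Graph Neural Networks: A Budget and Treewidth Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian robust generalization bounds for message passing graph neural networks (MPGNNs) have the same complexity term whether an attacker may change one edge or all of them. We determine what edge attacks cost under the robust zero-one loss, for ReLU MPGNNs with $p$ weights, fixed depth and a linear readout. First, against $k$ edge flips, $\tilde\Theta(pk/\varepsilon)$ samples are necessary and sufficient for robust error $\varepsilon$, whereas $\tilde O(p/\varepsilon)$ suffice without an attack. The lower bound holds for every training algorithm, even one that may return a message passing network of any width, depth and activation. Second, for every graph of bounded degree, the robust VC dimension under edge deletions is $p$ times the treewidth of the graph, up to polylogarithmic factors, once the network exceeds a constant size. Third, on graphs of bounded degree, a maximum-margin refit after adversarial training removes the dependence on both treewidth and budget.

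## I. Introduction

Graph neural networks (GNNs) can be misled by inserting or deleting edges [3], [4]. A standard defense is adversarial training, which fits the worst admissible modification of each training graph [5]. This raises a statistical question: how many additional graphs are needed before robustness on the training set carries over to new data?

Without an attacker, generalization of GNNs has been studied through VC dimension [6], [7], Rademacher complexity [8] and PAC-Bayesian analysis [9]. Sun and Lin [2] extended the last approach to adversarial attacks, and Liang, Yi, Wen and Jin [1] proposed a refinement based on output Jacobians. Both works let the attacker choose any adjacency matrix and use only the spectral norm of the resulting propagation operator. Liang et al. close by asking for bounds that distinguish between edge perturbations and reflect the structure of the graph.

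General robust learning theory gives partial answers. Uniform convergence is governed by the VC dimension of the robust loss [10]. A finite attack set increases this dimension by at most a factor logarithmic in its size [11]. For specially constructed hypothesis classes, learners that must output a member of the class can fail [12]. With unrestricted predictors, binary classes can be learned robustly at the rate given by their ordinary VC dimension [13].

Three questions remain for GNNs. First, the general bound charges a factor of about $k$ for $k$ flips, and it is unclear whether a better algorithm or a larger network avoids it. Second, it is unclear which property of a graph controls the cost of attacking it. Third, where adversarial training generalizes poorly, one would like a repair. Our contributions are as follows.

- **A tight bound for all GNN learners.** The factor $k$ is necessary for every learner that outputs a message passing network with a linear readout, of any size. Adversarial training is therefore minimax optimal among these learners, up to logarithms.
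- **A treewidth law for every graph.** At bounded degree, the robust VC dimension under deletions is proportional to treewidth, up to polylogarithmic factors. The lower bound holds for each individual graph. On graphs of small treewidth, the upper bound improves the dependence of [11] on the number of edges from linear to polylogarithmic.
- **A repair on sparse graphs.** Freezing the ReLU gates and refitting by maximum margin gives a guarantee independent of treewidth and budget.

For a fixed, sufficiently large architecture, the factors in sample size are as follows, up to powers of $\log n$ for graphs with $n$ nodes.

| | $k\lesssim n/\log^2n$ flips anywhere | Deletions, bounded degree, treewidth $t$ |
|---|---|---|
| Uniform convergence | $k$ | $t$ |
| Best GNN learner with linear readout | $k$ | $1$ |

Section II gives the setting and the results we cite. Section III states the bounds, and Section IV concludes. All proofs are in the Appendix.

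## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and identify an adjacency matrix $A$ with its edge set. The neighborhood of $v$ is $N_A(v)$, and $d_v=1+|N_A(v)|$. The binary digits of an integer $z$ are $z_0,z_1,\dots$. The symbols $c,C,h_0,l_0,n_0$ denote positive absolute constants, which may differ between statements.

### A. Graph Neural Networks

An example is a graph $G=(X,A)$ with features $X\in\mathbb R^{n\times d}$, together with a label $y\in[K]$. We use the MPGNN of [1], [2] with ReLU updates and identity message maps:

$$H_0=0,\qquad H_j=\mathrm{ReLU}(XU_j+PH_{j-1}W_j)\quad(j\in[l-1]),\qquad f_w(G)=\tfrac1n\mathbf 1^TH_{l-1}W_l. \tag{1}$$

Here $P_{uv}=(I+A)_{uv}/\sqrt{d_ud_v}$, so every nonzero entry of $P$ is at least $1/n$. The hidden width is $h$. We assume $d\ge h\ge K\ge2$, so the number of weights is $p=\Theta(ldh)$.

A classifier on $n$-node graphs is **additive** if

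$$f(G)=\sum_{\Gamma}\varphi(\Gamma).$$

The sum is over the connected components $\Gamma$ of $G$, and $\varphi$ is any $\mathbb R^K$-valued function invariant under feature-preserving isomorphisms. Every message passing network with sum or mean pooling and an affine readout is additive, whatever its width, depth, activations and neighborhood aggregation.

### B. Background of Robust VC Analysis

As in [14], an attack is specified by a set $F$ of node pairs and a budget $k$:

$$\mathcal U(G)=\{(X,A\triangle D):D\subseteq F,\ |D|\le k\}.$$

We call $A\cup F$ the **support graph**. Under *$k$ flips*, $F$ contains all pairs. Under *deletions*, $F=A$ and the budget is unlimited.

The robust loss of $f$ on $(G,y)$ is one if $f(G')_y\le\max_{b\ne y}f(G')_b$ for some $G'\in\mathcal U(G)$, and zero otherwise. Its expectation is the robust risk $R_{\mathcal D}(f)$. A distribution is **realizable** if some network (1) of the given size has robust risk zero.

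The **robust VC dimension** $V$ is the VC dimension of these losses as $w$ varies. With $m$ samples and probability $1-\delta$, the following standard bounds hold [15]:

- every network has generalization gap $O(\sqrt{(V+\log(1/\delta))/m})$;
- every network with zero robust training loss has risk $O((V\log(2m)+\log(1/\delta))/m)$.

Conversely, the uniform distribution on a shattered set of size $V$ is realizable. For every sample of size at most $V/2$ from it, some network has zero robust training loss and risk at least $1/2$.

### C. Counting and Decomposition Tools

**Sign patterns.** Any $M\ge p$ polynomials of degree at most $l$ in $p$ variables have at most $(8elM/p)^p$ sign vectors [16]. We apply this in rounds, as in [17]. Suppose the losses on any $m$ examples can be found in $T$ rounds. Each round examines the signs of at most $mZ$ such polynomials, chosen according to the earlier signs. Shattering $m\ge p$ examples requires $2^m\le(8elZm/p)^{pT}$. Hence

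$$V\le CpT\log(2lTZ). \tag{2}$$

**Treewidth.** A tree decomposition assigns a set of nodes, called a bag, to each vertex of a tree. Every edge lies in some bag, and the bags containing any given node form a nonempty subtree. The treewidth is the smallest possible maximum bag size, minus one. For an $n$-node graph of treewidth $t$, we use three facts, the last two for $t\ge2$.

**(F1)** There is a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3(t+1)$ [18].

**(F2)** There is a subgraph of maximum degree at most three and treewidth at least $t/(C\log^Ct)$ [19].

**(F3)** Suppose $t\ge Cwr^C\log^Ct$. Then there are node-disjoint paths $Q_1,\dots,Q_w$, disjoint node sets $S_1,\dots,S_r$, and nodes $a_{ij}\in Q_i\cap S_j$ that occur along $Q_i$ in the order of $j$. Moreover, any two disjoint, equally large subsets of $\{a_{1j},\dots,a_{wj}\}$ can be perfectly matched by node-disjoint paths inside $S_j$. This is the strong path-of-sets system of [20], with its linkages concatenated.

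## III. Robust Generalization Bounds

We begin with four lemmas that turn graph structure into lower bounds on $V$. The idea is to store an integer $\tau$ in the weights and let the attack encode an integer $z$. If the network outputs $(z-\tau)^2-\frac12$, a successful attack must spell out every bit of $\tau$. Since the readout only adds local quantities, the attack must also supply a locally checkable computation of $z^2$.

The **$L$-view** of $v$ in $A$ is the set $\{(u,N_A(u)):\mathrm{dist}_A(u,v)\le L\}$. An **$(M,L)$-squaring family** consists of graphs $A_z$ on $[n]$, for $0\le z<2^M$, all contained in one graph of maximum degree at most three, such that:

- **(S1)** If every node of a graph on $[n]$ has the $L$-view it has in some member of the family, then that graph is a member.
- **(S2)** Each bit of $z$ is determined by the $L$-view of a fixed node in $A_z$.
- **(S3)** We have $z^2=\sum_v\beta_v$, where $\beta_v\ge0$ is a function of the $L$-view of $v$ in $A_z$.

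**Lemma 1 (Shattering from squaring).** *For every $L$ there are $c_L,h_L>0$ with the following property. Suppose the attack set of a topology contains an $(M,L)$-squaring family, $l\ge L+3$ and $h\ge h_L$. Then $V\ge c_LdhM$ on examples with that topology.*

*Proof.* See Appendix B.

**Lemma 2 (Routing).** *Let $w\ge4$ be even, and let $J$ be a graph on $[w]$ of maximum degree at most four. Every graph of treewidth at least $Cw\log^Cw$ contains disjoint paths $Q_1,\dots,Q_w$ and, for each edge $ab$ of $J$, a path $Q_{ab}$ from $Q_a$ to $Q_b$, such that each node lies on at most five of all these paths.*

*Proof.* See Appendix C.

**Lemma 3 (Squaring from treewidth).** *There is an absolute constant $L$ such that the spanning subgraphs of any graph of sufficiently large treewidth $t$ include an $(M,L)$-squaring family with $M\ge t/\log^Ct$. If a graph has a $g\times g$ grid minor with $g\ge C$, they include a $(\lfloor g/C\rfloor,0)$-squaring family.*

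*Proof.* See Appendix D.

**Remark 1.** Encoding $(z,z^2)$ in binary to place many points in convex position is an idea from the study of 0/1-polytopes [22]. Embedding constraint systems in graphs of large treewidth is the method of Marx [25] for computational lower bounds. Lemma 2 is a version of the constant-congestion embeddings used in [19]. We prove the form we need from the cut-matching argument of [23] and the random routing of [24].

A node of high degree allows a more direct construction.

**Lemma 4 (Shattering from one node).** *Fix a node $o$, node pairs $e_1,\dots,e_M$, and graphs $A_\tau$, $\tau\in\{0,1\}^M$, in one attack set. Suppose that every graph whose rows $P_{o,:}$ and $(P^2)_{o,:}$ agree with those of $A_\tau$ contains $e_j$ exactly when $\tau_j=1$. Then $V\ge cdhM$ for $l\ge4$ and $h\ge h_0$.*

*Proof.* See Appendix E.

We now state the main results. The first applies to every training algorithm, so it needs an argument beyond shattering.

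**Theorem 1 (Sample complexity under $k$ flips).** *Consider $n$-node graphs under $k$ flips.*

*(a) For every $k\ge0$,*
$$V\le Cpl\,\bigl(k\log n+\log(nhl)\bigr).$$

*(b) Let $l\ge3$, $h\ge h_0$, $k\ge1$ and $n\ge13k(1+\log_2k)^2$. For every $m$ and every possibly randomized learner whose output $\hat f$ is additive, there is a realizable distribution $\mathcal D$ such that*
$$\mathbb E\,R_{\mathcal D}(\hat f)\ge\frac1{64}\min\Bigl\{1,\frac{c\,dhk}{m}\Bigr\}.$$

*At fixed depth and for small $\varepsilon$, the optimal sample complexity of additive learners is therefore $\tilde\Theta(pk/\varepsilon)$. It is attained by minimizing the robust training loss.*

*Proof.* See Appendix F.

**Remark 2.** Part (a) is essentially the finite-attack-set bound of [11], and part (b) is the new statement. The lower bound of [12] restricts the learner to a class built for the purpose. Here the target is an ordinary network with one effective propagation step, the attack is the usual edit ball, and the learner may use an arbitrarily larger network. Some restriction on the output is necessary in view of [13]. In our construction, a nonlinear function after pooling would remove the obstruction.

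**Theorem 2 (Treewidth law).**

*(a) Consider all examples whose support graphs have at most $n$ nodes, treewidth at most $t$ and degrees at most $\Delta$, where $\Delta\ge2$. For any budgets,*
$$V\le Cp\,(l+\log n)\bigl((t+1)\Delta^{l-1}+\log(nh)\bigr).$$

*(b) Let $l\ge l_0$ and $h\ge h_0$. Fix any graph, with treewidth $t$ and maximum degree $\Delta$. On examples with this topology, under deletions,*
$$V\ge c\,dh\,\max\Bigl\{\Delta,\ \frac{t}{\log^C(t+2)}\Bigr\}.$$

*(c) If the graph has a $g\times g$ grid minor, then $V\ge cdh\lfloor g/C\rfloor$ under deletions already for $l\ge3$ and $h\ge h_0$.*

*Proof.* See Appendix G.

**Remark 3.** Fix an architecture as in (b). A family of graphs has robust VC dimension polylogarithmic in $n$ if and only if its treewidths and degrees are polylogarithmic. At bounded degree, $V$ is:

- $O(\log^2n)$ on trees;
- between $c\sqrt n$ and $O(\sqrt n\log n)$ on square grids;
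- linear in $n$, up to logarithms, on expanders.

All three families have $\|P\|_2=1$ and $2^{\Theta(n)}$ attacks, so neither the spectral norm nor the size of the attack set separates them.

The constants in (b) are very large. Planar graphs have grid minors of side $\Omega(t)$ [28], so for them (c) gives the law with a single propagation step. Part (a) is related to bounds for parametric optimization at bounded treewidth [26].

**Remark 4.** Like the bit-extraction bounds of [17], our lower bounds use many bits per weight and very small relative margins. High precision is unavoidable, since networks with $b$-bit weights form a class of size at most $2^{pb}$. The results therefore do not conflict with margin bounds such as [2]. Without an attack, Theorem 1(a) gives $V=\tilde O(p)$ at any precision. The additional capacity comes from the attacker's choice of edges.

The next theorem gives the repair. For a network $w$ and an input graph, let $D_{j,i}$ be the diagonal zero-one matrix that marks the nodes at which neuron $i$ of layer $j$ is active. For each layer $j\in[l-1]$, feature index $i_0$ and neurons $i_j,\dots,i_{l-1}$, form the path feature

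$$\tfrac1n\mathbf 1^TD_{l-1,i_{l-1}}P\cdots P\,D_{j,i_j}X_{:,i_0}.$$

Collect these in a row vector $\Phi_w(G)$, a graph version of the path features of [29]. The **refitted learner** has two steps:

1. Find any $w$ with zero robust training loss.
2. Return $G\mapsto\Phi_w(G)\Theta$, where $\Theta$ has minimum Frobenius norm subject to margin at least one on all attacks of all training graphs.

The output is a gated message passing network and is additive.

**Theorem 3 (Refitting removes treewidth).** *Let $\mathcal D$ be realizable, with support graphs on $n$ nodes of degree at most $\Delta$, where $\Delta\ge2$. With probability $1-\delta$, the refitted learner satisfies*
$$R_{\mathcal D}(\hat f)\le\frac Cm\Bigl(ldh^{l-1}K\log(2m)+pl\bigl(\Delta^{l-1}+\log(mnh)\bigr)+\log\frac1\delta\Bigr).$$

*Proof.* See Appendix H.

**Remark 5.** On bounded-degree expanders, an arbitrary minimizer of the robust training loss can need nearly $n$ samples, while refitting needs $O(\log n)$ for a fixed architecture. Dependence on the degree cannot be removed. The proof of Theorem 1(b) also applies to $k$ deletions, and its graphs have treewidth at most two and degree $O(k\log^2(2k))$.

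Finally, we treat the topology attack of [1], [2].

**Corollary 1 (Arbitrary adjacency).** *If the attacker may choose any adjacency matrix, then for $l\ge4$, $h\ge h_0$ and $n\ge n_0$,*
$$c\,dh\,\frac{n^2}{\log n}\le V\le Cpl\,\bigl(n^2+\log(hl)\bigr).$$

*Proof.* See Appendix I.

## IV. Conclusion

Under the robust zero-one loss, $k$ edge flips multiply the sample complexity of MPGNNs by $k$ up to logarithms, however the network is trained or enlarged. On graphs of bounded degree, treewidth determines uniform convergence under deletions, and a maximum-margin refit avoids this cost.

Several questions remain. We do not know whether Theorem 1(b) extends to budgets of order $n^2$, or whether Theorem 2(b) holds for every graph with one propagation step. It would also be useful to determine the joint dependence on a given graph and a given budget, and to make the parameter dependence in Theorem 3 linear.

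## Appendix

### A. Network Constructions

Each construction involves finitely many examples, graphs on $[n]$ and stored values. We use the following devices.

*Score.* Take the second column of $W_l$ to be the negative of the first, and set the other columns to zero. Put $S=nf_w(G)_1$. Class 1 is predicted when $S>0$, and class 2 when $S<0$. Surplus initial layers are given zero weights. A constant feature provides biases.

*Silencing.* An indicator feature with a sufficiently negative weight in $U_j$ switches a neuron off at any chosen nodes.

*Hats and steps.* For $\eta\ge0$, three neurons compute
$$\mathrm{hat}(x,\eta)=\mathrm{ReLU}(x+\eta)-2\mathrm{ReLU}(x)+\mathrm{ReLU}(x-\eta)=\max\{\eta-|x|,0\}.$$
Two neurons compute $\mathrm{step}(x)=\mathrm{ReLU}(nx)-\mathrm{ReLU}(nx-1)\in[0,1]$. This is zero for $x\le0$ and one for $x\ge1/n$.

*Generic vectors.* Finitely many distinct vectors have distinct inner products with every vector outside a finite union of hyperplanes. We call such a vector generic.

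*Replication.* Suppose a stored value affects only the weights from a bounded block of feature coordinates to a bounded block of neurons in one layer. Make $\Omega(d)$ copies of the feature block and $\Omega(h)$ copies of the neuron block, duplicating their other connections. Call a pair of copies a *slot*, and let the weights of each slot store their own value.

An example selects a slot by writing into one feature copy, leaving the others zero, and silencing all but one neuron copy. This requires at most one silencing coordinate per neuron copy, which fits because $d\ge h$. We obtain $\Omega(dh)$ independent instances of the construction.

### B. Proof of Lemma 1

**A signal that identifies views.** We first construct a scalar $s_v(A)$, available as a message in the last hidden layer, with two properties:

1. For every graph $A$, the equality $s_v(A)=s_v(A_z)$ implies equality of the $L$-views of $v$.
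2. As $z$ varies, $s_v(A_z)$ takes at most $R$ values, where $R$ depends only on $L$.

Place a generic positive vector $x$ in the first layer. Then $(Px)_v$ determines row $v$ of $P$, and hence $N_A(v)$. Within the family there are at most $4^3$ such rows, since each of at most three potential neighbors is absent or has degree one, two or three. For $L=0$, take $s=Px$.

For $L\ge1$, number these rows at each node $u$. Let $r_u(A)$ be the number of its row, or zero if the row does not occur in the family. Hats of $(Px)_u$, with centers and small heights supplied as features, compute in the second layer
$$b_u=\kappa_{u,r_u(A)}.$$
Here $\kappa_{u,0}>0$ is a feature, and each $\kappa_{u,r}-\kappa_{u,0}$ is any sufficiently small positive number. Thus $\kappa$ can be chosen generic.

Propagate this positive signal to obtain $s=P^Lb$ in layer $L+2$. The value $s_v$ is the inner product of $\kappa$ with the vector that has entry $(P^L)_{vu}$ at index $(u,r_u(A))$. It therefore determines the support of this vector. Because of the self-loops, the support is
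$$\{(u,r_u(A)):\mathrm{dist}_A(u,v)\le L\}.$$
This proves property 1. Property 2 holds because $s_v(A_z)$ depends on a bounded neighborhood in a fixed graph of degree at most three.

**The last hidden layer.** By (S2), we can write $z=\sum_v\alpha_v$, where each $\alpha_v\ge0$ depends on the view of $v$. For the example indexed by bit $j$, give node $v$ the table
$$T_v=\{s_v(A_z):z_j=1\}.$$
Each $\theta\in T_v$ determines numbers $\alpha_{v,\theta}\le2^M$ and $\beta_{v,\theta}\le4^M$.

Let $Q=2n4^M+1$. For a stored integer $0\le\tau<2^M$, let node $v$ contribute the following amount to the score:
$$\eta\Bigl(Q+\frac{\tau^2-1/2}{n}\Bigr)-\sum_{\theta\in T_v}\mathrm{hat}\bigl(s_v-\theta,\ \eta(Q+2\tau\alpha_{v,\theta}-\beta_{v,\theta})\bigr).$$
Choose $\eta>0$ so that all hat heights are smaller than every gap between distinct possible values of $s_v$.

This uses $3R+1$ neurons. The numbers $\theta$, $\eta(Q-\beta_{v,\theta})$ and $2\eta\alpha_{v,\theta}$ are features, and $\tau$ appears only in $U_{l-1}$. Unused table entries have height zero.

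If $s_v(A)\in T_v$ for every $v$, then (S1) and (S2) give $A=A_z$ with $z_j=1$. In that case
$$S/\eta=(z-\tau)^2-\tfrac12.$$
Otherwise some node misses its table, and $S/\eta\ge Q-\frac12-2n4^M>0$.

With label 1, the robust loss of example $j$ is therefore $\tau_j$. These $M$ examples are shattered, and replication completes the proof. ∎

### C. Proof of Lemma 2

Apply (F3) with $r=O(\log^5w)$. Divide the sets $S_j$ into blocks of $R=O(\log^2w)$ consecutive sets.

**Mixing within a block.** In each set we choose a bisection of $[w]$. By (F3), we receive a perfect matching across it, realized by disjoint paths. A random walk on $[w]$ processes these matchings in order, moving to its partner with probability $1/2$. We choose the bisections so that this walk mixes.

Let $q_i(a)$ be the probability that a walk started at $a$ is currently at $i$. This matrix is doubly stochastic. Set
$$\Psi=\sum_i\|q_i-\mathbf 1/w\|_2^2,\qquad \xi_i=\langle g,q_i-\mathbf 1/w\rangle,$$
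where $g$ is standard Gaussian. By the Paley–Zygmund inequality, $\sum_i\xi_i^2\ge\Psi/2$ with probability at least $1/12$. By Gaussian tail bounds, some such $g$ also satisfies
$$(\xi_i-\xi_j)^2\le C\log w\,\|q_i-q_j\|_2^2\qquad\text{for all }i,j.$$

Bisect at a median $\mu$ of the $\xi_i$. Since $\sum_i\xi_i=0$, every matching across this bisection satisfies
$$\sum_{ij\text{ matched}}(\xi_i-\xi_j)^2\ge\sum_i(\xi_i-\mu)^2\ge\Psi/2.$$
The next step decreases $\Psi$ by $\frac12\sum_{ij\text{ matched}}\|q_i-q_j\|_2^2\ge\Psi/(4C\log w)$. After $R$ steps we have $\Psi\le1/(4w^2)$, so every transition probability is at least $1/(2w)$.

**Routing within a block.** Take a matching that contains at least one seventh of the unrouted edges of $J$. Independently for each of its edges $ab$, choose a uniform endpoint, and run walks from $a$ and $b$ conditioned to finish there. The law of each walk is at most twice its unconditioned law.

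Say that two edges conflict if their walks occupy the same index at the same time. By double stochasticity, the expected number of walks at any index and time is at most two. Each edge therefore has at most $4(R+1)$ expected conflicts. By Turán's theorem, for some outcome a fraction at least $1/(4R+5)$ of the edges is pairwise conflict-free.

Realize their walks by following matching paths at each move, and segments of the $Q_i$ between consecutive sets. The two walks of $ab$ together contain a path $Q_{ab}$. Each segment serves at most one edge, and each matching path serves at most two.

After $O(R\log w)$ blocks, all edges are routed. A node lies on at most two segments and one matching path, and hence on at most four paths $Q_{ab}$. It also lies on at most one $Q_i$. ∎

### D. Proof of Lemma 3

**Clusters.** By (F2), take a connected subgraph $B$ of degree at most three and treewidth at least $t/(C\log^Ct)$. Put $q=4^5$ and $L=3q+1$.

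Root a spanning tree of $B$ at a leaf. Repeatedly remove a minimal rooted subtree with at least $q+1$ nodes, and merge the final remainder into the last piece. This partitions $B$ into connected clusters with between $q+1$ and $L$ nodes. Contracting the clusters gives a graph $B^*$ with
$$\mathrm{tw}(B^*)+1\ge(\mathrm{tw}(B)+1)/L,$$
because replacing each cluster by its nodes turns a decomposition of $B^*$ into one of $B$.

Fix a spanning tree in each cluster. Let $H$ consist of these trees and all edges of $B$ between clusters. Nodes outside $B$ are isolated in $H$.

**The circuit.** An $M$-bit integer can be squared by a Boolean circuit with $O(M\log^2M)$ gates [21]. We may assume fan-in and fan-out at most two. The state of a gate is its pair of input bits, padded with zeros when necessary, and an input gate holds its own bit.

Each wire constrains the states of two gates. The constraint graph has degree at most four, and its satisfying assignments correspond bijectively to the inputs $z$.

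For some $M\ge t/\log^Ct$, Lemma 2 embeds this constraint graph in $B^*$. Label $Q_a$ with the state of gate $a$. Orient each edge $ab$, and label $Q_{ab}$ with the state of $a$. Validity of the labels is then equivalent to the following conditions:

- labels are allowed states and are constant along each path;
- at the first node of $Q_{ab}$, its label equals that of $Q_a$;
- at its last node, its label and that of $Q_b$ satisfy the wire constraint.

Each condition can be checked on one cluster or two adjacent clusters at a time. A cluster carries at most five labels, which have at most $q$ joint values. Encode these values injectively by edges of its spanning tree. Let $A_z$ be $H$ with the encoding edge deleted from each cluster.

**Local checking.** Suppose every node of $A$ has a view that it has in some $A_z$. Then $A\subseteq H$, and $A$ contains every edge of $H$ between clusters.

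A node's view determines its component in the surviving part of its cluster tree. It also determines the missing tree edges incident to that component. In every $A_z$ there is exactly one such edge, so the same holds in $A$. Contracting these components thus gives a tree all of whose degrees are one. Hence exactly one edge is missing in each cluster, and every node of the cluster sees which one.

An endpoint of an edge between two clusters sees both missing edges. That pair therefore occurs together in some $A_z$. All the conditions above follow, which proves (S1). Every gate state is visible at a fixed node, which gives (S2) and (S3).

**Grid minors.** Here an edge represents the bit one when present and zero when absent. A *copy* node requires its three edge bits to agree. A *parity* node requires their sum to be even.

Take a $2\times3$ grid with top row (copy, parity, copy) and bottom row (parity, copy, parity). Attach one external edge at each corner. If the top corners receive $x$ and $x'$, the constraints force all internal bits, and the bottom corners output $x'$ and $x$. This is the standard planar crossover. Its top middle node sees both inputs.

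Use these gadgets to cross $M$ horizontal wires with $M$ vertical wires, ending each wire at nodes of degree one. At the diagonal crossings, require the two inputs to agree. The valid assignments are exactly those in which both wires with index $i$ carry a common bit $z_i$. At crossing $(i,j)$, assign $\beta=2^{i+j}z_iz_j$ to the top middle node. Then (S1)–(S3) hold with $L=0$.

Each gadget fits in a grid tile of constant size, so the whole construction is a minor of a grid of side $O(M)$. Since it has maximum degree three, any graph containing it as a minor contains a subdivision of it. Require equality at the subdivision nodes and delete all unused edges. ∎

### E. Proof of Lemma 4

With generic positive features $(x,x')$, the third layer can receive the message $s=Px+P^2x'$. The value $s_o$ determines both rows in the statement. Let $\eta>0$ be smaller than every gap between its possible values.

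In example $j$, mark the endpoints of $e_j=uv$ with two indicator features. Then $\mathrm{step}(P_{uv})$, silenced away from $u$, tests whether $e_j$ is present. Store $s_o(A_\tau)$ as a weight on a constant feature, and use the score
$$S=\tfrac32-\eta^{-1}\mathrm{hat}\bigl(s_o(A)-s_o(A_\tau),\eta\bigr)-\mathbf 1\{e_j\in A\},$$
with the hat silenced away from $o$.

This score is nonpositive exactly when $s_o(A)=s_o(A_\tau)$ and $e_j\in A$. Such an attack exists exactly when $\tau_j=1$. Give all examples label 1 and apply replication. ∎

### F. Proof of Theorem 1

**Part (a).** Suppose each attack set has at most $2^\kappa$ members. In round $j<l$, examine the signs of all layer-$j$ preactivations on all attacked graphs. Given the earlier signs, these are at most $m2^\kappa nh$ polynomials of degree at most $j$. A final round examines at most $m2^\kappa K$ output differences. By (2),
$$V\le Cpl\bigl(\kappa+\log(nhl)\bigr). \tag{3}$$
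For $k$ flips, take $\kappa=2k\log_2n$.

**Part (b).** In our examples, the attacker can cut the graph into two stars, but only by spending the whole budget. For an additive classifier, the resulting constraints form a cycle of $2^k$ strict inequalities. The classifier must break the cycle somewhere, and it has to learn which position is safe.

*Step 1: multisets of values.* Let $N=2^k$. We represent a multiset of the values $2^0,\dots,2^{k-1}$ by its count vector, with basis vectors $e_0,\dots,e_{k-1}$. Let $\mathrm{bin}(z)$ be the digit vector of $z$.

Put $\lambda=1+\lfloor\log_2k\rfloor$, and let $\mathcal I$ be the set of dyadic intervals contained in $\{0,\dots,k-2\}$. Each index lies in at most $\lambda$ of these intervals. Each prefix is a disjoint union of at most $\lambda$ of them. For $\xi\in\Xi=\{0,\dots,2\lambda-1\}^{\mathcal I}$, define
$$r(\xi)=4\lambda^2\mathbf 1-\sum_{I\in\mathcal I}\xi_I\sum_{i\in I}(2e_i-e_{i+1}).$$
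The entries of $r(\xi)$ lie in $[0,6\lambda^2]$. Its total value is $\Sigma=4\lambda^2(N-1)$, independently of $\xi$.

Let $1\le z<N$, and suppose $z-1$ has $j$ trailing ones. Then
$$\mathrm{bin}(z-1)+e_0=\mathrm{bin}(z)+\sum_{i<j}(2e_i-e_{i+1}).$$
Let $\delta_z\in\{0,1\}^{\mathcal I}$ indicate a partition of $\{0,\dots,j-1\}$ into at most $\lambda$ dyadic intervals. For at least half of all $\xi$, we have $\xi+\delta_z\in\Xi$ and
$$\mathrm{bin}(z-1)+e_0+r(\xi+\delta_z)=\mathrm{bin}(z)+r(\xi). \tag{4}$$
This dyadic randomization, borrowed from private counting [27], hides the length of the carry.

*Step 2: the examples.* Every graph has two hubs $a,b$, whose features include signs $\sigma_a,\sigma_b\in\{\pm1\}$. The label is 1 if the signs agree and 2 otherwise. Each hub has its own pendant *reference* node. There are also $k$ identical *dummy* nodes adjacent to $a$.

Further nodes carry a value $2^i$ as a feature, and all nodes introduced before them have value zero. A node adjacent to both hubs is called *shared*. We use three kinds of templates.

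- $\mathrm{Test}(j,\beta,\xi)$ has label 1. It has one shared node of each value except $2^j$. A node of value $2^j$ is attached only to $a$ if $\beta=1$, and only to $b$ if $\beta=0$. Additional nodes $r(\xi)$ are attached only to $a$.
- $\mathrm{Next}(\xi)$ has label 2. It has one shared node of each value. Additional nodes $r(\xi)+e_0$ are attached only to $a$.
- $\mathrm{Reset}(\xi)$ has label 2. Its nodes of positive value are $r(\xi)$, all attached only to $a$.

In each template, join enough dummies to $b$ that exactly $k$ nodes are shared. At most $13k\lambda^2$ nodes have been used, and we pad to $n$ with identical isolated nodes. Features record only the role of a node (hub, reference, dummy, valued or padding), its value and its sign. They do not record the template or whether a node is shared. Each template has two versions, given by the two sign pairs consistent with its label.

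For $0\le\tau<N$, define a distribution $\mathcal D_\tau$ as follows. Choose $\xi$, $j\in\{0,\dots,k-1\}$ and the version uniformly. Output $\mathrm{Test}(j,1-\tau_j,\xi)$ with probability $1/2$. Output each of $\mathrm{Next}(\xi)$ and $\mathrm{Reset}(\xi)$ with probability $1/4$.

*Step 3: realizability.* In the first layer, keep the node values and four indicator channels, one for each hub and sign. Use one more neuron that equals $\Sigma+\tau+\frac12$ at the reference node of $a$, equals $N-\tau-\frac12$ at that of $b$, and vanishes elsewhere. Let $\zeta$ be the value channel minus this neuron.

The second layer and the readout can compute
$$\Lambda=\sigma_a\sigma_b\sum_v\min\{P_{va},P_{vb}\},\qquad \chi_a=\mathrm{step}((P\zeta)_a),\qquad \chi_b=\mathrm{step}((P\zeta)_b).$$
For $\Lambda$, sum over the four sign pairs using the indicator channels, and use $\min\{x,x'\}=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-x')$ for $x,x'\ge0$. For $\chi_a$ and $\chi_b$, use silencing.

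Let $T$ be the total value of all nodes, which does not depend on the edges. Take the score
$$S=3Nn\Lambda+\bigl(\Sigma+N-\tfrac12-T\bigr)+N(\chi_a+\chi_b-1).$$
Under every attack, the last two terms sum to at most $2N$ in absolute value. If some shared node remains adjacent to both hubs, then $|\Lambda|\ge1/n$, and $S$ has the correct sign.

Otherwise each of the $k$ shared nodes has lost an edge. This exhausts the budget, so each has lost exactly one edge and nothing else has changed. The graph now consists of two stars and the padding. Let $s_a,s_b$ be the total values in the stars. All leaves have $d_v=2$, so
$$(P\zeta)_a=\frac{s_a-\Sigma-\tau-1/2}{\sqrt{2d_a}},\qquad (P\zeta)_b=\frac{s_b-N+\tau+1/2}{\sqrt{2d_b}}.$$
Both quantities have absolute value at least $1/n$. Thus
$$\chi_a=\mathbf 1\{s_a>\Sigma+\tau\},\qquad \chi_b=\mathbf 1\{s_b\ge N-\tau\}.$$
The possible outcomes are as follows.

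| Template | $s_a$ | $s_b$ | $S$ |
|---|---|---|---|
| Test, where $z_j=\beta$ | $\Sigma+z$ | $N-1-z$ | $\frac12-N\mathbf 1\{z=\tau\}$ |
| Next, where $0\le z<N$ | $\Sigma+z+1$ | $N-1-z$ | $-\frac12$ |
| Reset | $\Sigma$ | $0$ | $-\frac12$ |

A test drawn from $\mathcal D_\tau$ has $z_j\ne\tau_j$, so $z\ne\tau$. The network therefore has robust risk zero.

*Step 4: every additive classifier selects an integer.* Fix an additive classifier $f$. Say that it *passes* a template if it is robustly correct on both versions.

Consider attacks that produce two stars and leave all dummies with $a$. Let $x,x'$ be the count vectors of the positive values in the two stars. The average of $f_1-f_2$ over the two versions has the form
$$\phi_a(x)+\phi_b(x'),$$
with the same functions $\phi_a,\phi_b$ for both labels. Indeed, for either label, each hub takes each sign once. The number of padding nodes is an affine function of $\|x\|_1+\|x'\|_1$, so their contribution can be absorbed into $\phi_a$ and $\phi_b$.

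Put $g(z)=\phi_b(\mathrm{bin}(N-1-z))$. If $f$ passes $\mathrm{Test}(j,z_j,\xi)$ for some $j$, then
$$\phi_a(\mathrm{bin}(z)+r(\xi))+g(z)>0. \tag{5}$$

Define the *predecessor* of $(z,\xi)$ to be $\mathrm{Reset}(\xi)$ if $z=0$. For $z\ge1$, define it to be $\mathrm{Next}(\xi+\delta_z)$ whenever $\xi+\delta_z\in\Xi$. If $f$ passes the predecessor, then
$$\phi_a(\mathrm{bin}(z)+r(\xi))+g\bigl((z-1)\bmod N\bigr)<0. \tag{6}$$
This is immediate for $z=0$ and follows from (4) otherwise.

Together, (5) and (6) give $g(z)>g((z-1)\bmod N)$, which cannot hold for every $z$. Hence there is an integer $\hat z$, depending only on $f$, with the following property. For every $\xi$ at which its predecessor is defined, $f$ fails that predecessor or fails all the templates $\mathrm{Test}(j,\hat z_j,\xi)$.

Let $D$ be the Hamming distance between the digits of $\hat z$ and $\tau$. Failing a template means failing at least one of its two versions. The first alternative therefore contributes at least $1/(8|\Xi|)$ to the risk under $\mathcal D_\tau$. The second contributes at least $D/(4k|\Xi|)$. Different $\xi$ use different template indices, and at least half of all $\xi$ qualify. Consequently,
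$$R_{\mathcal D_\tau}(f)\ge\frac{D}{16k}. \tag{7}$$

*Step 5: sampling.* Only the weights into one first-layer neuron depend on $\tau$. Replication gives $J\ge cdh$ slots, and (7) applies within each slot. Choose their stored integers independently and uniformly.

Put $\theta=\min\{1,Jk/m\}$. With probability $\theta$, draw an example from a uniform slot. Otherwise output one fixed Reset example. This distribution is realizable.

A given stored bit affects a draw only when the draw is a test for that slot and coordinate. This has probability $\theta/(2Jk)$. With probability at least $1/2$, it never happens in the sample. Conditional on that event, the bit is independent of the learner's output, so the corresponding bit of $\hat z$ is wrong with probability $1/2$.

Thus $\mathbb ED\ge k/4$ in every slot, and (7) gives expected risk at least $\theta/64$. Some fixed choice of the stored integers attains this bound. ∎

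### G. Proof of Theorem 2

Parts (b) and (c) follow from Lemmas 1 and 3, except for the term $\Delta$. For that term, apply Lemma 4 at a node of maximum degree, with its incident edges as the $e_j$. Its row of $P$ determines which of them survive. This also covers bounded values of $t$ after adjusting $c$.

It remains to prove (a).

**Local terms.** Let $F_v$ contain the pairs of $F$ with an endpoint at distance at most $l-2$ from $v$ in the support graph. Then $|F_v|\le2\Delta^{l-1}$. For a flip set $D$, all hidden states of $v$ depend only on $D\cap F_v$. This accounts for the degrees used in the normalization.

In $l-1$ rounds, each with at most $mnh2^{2\Delta^{l-1}}$ polynomials, we can therefore fix all activation signs under all attacks. After these rounds, for each example and each wrong class $b$,
$$n\bigl(f_w(G')_y-f_w(G')_b\bigr)=\sum_vg_v(D\cap F_v),$$
where each $g_v(\cdot)$ is a fixed polynomial in $w$ of degree at most $l$. We must determine the sign of the minimum of this sum over $|D|\le k$.

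**Dynamic programming.** Take the decomposition (F1) of the support graph. Assign each node to one bag that contains it. For a tree vertex $x$, let $F_x$ be the union of the sets $F_v$ over its bag. Then $|F_x|\le6(t+1)\Delta^{l-1}$.

For each $e\in F$, the set $\{v:e\in F_v\}$ is connected in the support graph. Hence the tree vertices $x$ with $e\in F_x$ form a subtree.

For each $D_x\subseteq F_x$ and each count $\kappa$, define a table entry at $x$. It minimizes the sum of the terms assigned to the subtree of $x$. The minimum is over sets of exactly $\kappa$ pairs occurring in that subtree whose intersection with $F_x$ is $D_x$. Infeasible entries do not depend on $w$ and are discarded. There are at most
$$E=n^2\,2^{6(t+1)\Delta^{l-1}}$$
entries at each tree vertex.

By the subtree property, an entry equals the terms assigned to $x$ plus a minimum of at most $E^2$ sums of entries at its children. The child entries must agree with $D_x$ on common pairs and satisfy
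$$\kappa=|D_x|+\sum_i\bigl(\kappa_i-|D_{x_i}\cap F_x|\bigr).$$

**Counting.** Process all tree vertices of the same height in one round, simultaneously for all examples and wrong classes. Given the earlier comparisons, each candidate is a fixed polynomial of degree at most $l$. Compare all pairs of candidates and break ties in a fixed order. This selects a polynomial for every entry, using at most $mKn^{O(1)}E^5$ sign tests.

After $O(\log n)$ such rounds, examine the signs of the root entries with $\kappa\le k$. They determine the robust losses. Now apply (2) with
$$T=O(l+\log n),\qquad \log Z=O\bigl((t+1)\Delta^{l-1}+\log(nh)\bigr).\qquad∎$$

### H. Proof of Theorem 3

Expanding (1) with its gates fixed gives $f_w=\Phi_w\Theta(w)$, where the entries of $\Theta(w)$ are products of weights along paths. Since the attack sets are finite, a positive multiple of $\Theta(w)$ is feasible for the refitting problem.

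This problem has $q\le ldh^{l-1}K$ variables and linear constraints. Its unique optimum is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem for cones, at most $q$ normals are needed. The optimum is therefore also the optimum for some subset of at most $q$ training examples.

We combine this compression [30] with a count of gate patterns. Fix $2m$ examples. The activation rounds of Appendix G show that the number $Y$ of gate patterns on all their attacks satisfies
$$\log Y\le Cpl\bigl(\Delta^{l-1}+\log(mnh)\bigr).$$
A gate pattern determines $\Phi_w$ on all these graphs, because the weights enter $\Phi_w$ only through the gates.

Whichever $m$ examples are used for training, the learner's loss vector on all $2m$ examples thus belongs to a fixed set of size at most $Y(2m+1)^q$.

For $m\varepsilon\ge8$, the probability that the risk exceeds $\varepsilon$ is at most twice the probability of at least $m\varepsilon/2$ errors on an independent second sample [15]. Swap the two samples coordinatewise at random. A fixed loss vector has no training errors and that many test errors with probability at most $2^{-m\varepsilon/2}$. Hence
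$$\Pr\{R_{\mathcal D}(\hat f)>\varepsilon\}\le2Y(2m+1)^q\,2^{-m\varepsilon/2}.$$
Solving for $\varepsilon$ proves the theorem. ∎

### I. Proof of Corollary 1

The upper bound is (3) with $\kappa=n^2$.

For the lower bound, let $\pi_1,\dots,\pi_r$ be the primes in $(n/2,2n/3]$. The prime number theorem gives $r=\Theta(n/\log n)$. Put $q=\lfloor n/10\rfloor$.

Choose a node $o$ adjacent to all other nodes. Choose further distinct nodes $v_1,\dots,v_r$ and $u_1,u_1',\dots,u_q,u_q'$. For $\tau\in\{0,1\}^{r\times q}$, join $v_i$ to $u_j$ if $\tau_{ij}=1$, and to $u_j'$ otherwise. Also join $v_i$ to $\pi_i-q-2$ of the remaining nodes, which is possible for large $n$. Call the resulting graph $A_\tau$.

Then $d_{v_i}=\pi_i$, $d_o=n$, and every other node has $d_v\le r+2<n/2$. In particular, $v_i$ is the only node $v$ for which $\pi_i$ divides $d_v$.

Suppose a graph has the same rows $P_{o,:}$ and $(P^2)_{o,:}$ as $A_\tau$. The first row shows that $o$ is adjacent to all nodes, and it determines every degree. The second then determines
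$$\sqrt{nd_u}\,(P^2)_{ou}=\sum_{v\in N_A(u)\cup\{u\}}\frac1{d_v}.$$
For $u=u_j$, the reduced denominator of this sum is divisible by $\pi_i$ exactly when $v_iu_j$ is an edge. Lemma 4 therefore applies with $M=rq=\Omega(n^2/\log n)$. ∎
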